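\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{A critical depth for the pathological spectra of the\\ Fisher information metric and its variants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information matrix (FIM) of a wide random network has a few eigenvalues far above all the others. Karakida, Akaho and Amari established this pathology for the FIM and several related metrics at fixed depth. We determine how far in depth their results extend in the chaotic phase. For width $M$, any depth $L\le M^{1/4}$ and any sample size, we obtain every spectral moment up to constant factors. The moments reveal a critical depth $L_*=\log M/\log\chi$, where $\chi>1$ is the growth rate of squared gradients per layer. The mean-field formula for the largest eigenvalue is asymptotically exact up to depth $(1-\epsilon)L_*$. For large samples, it is wrong by a power of $M$ beyond $(1+\epsilon)L_*$. With biases, the ratio of the largest to the mean eigenvalue falls from $M^2$ to $M^{1+o(1)}$ at $L_*$ and can fall no further. For a tanh network with zero biases it falls to $M^{o(1)}$, so this standard network has no pathological spectrum. Its neural tangent kernel then has condition number $1+o(1)$ on up to $M^{2-\epsilon}$ samples, nearly the number of parameters. Both the depth and this exponent are optimal.
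\end{abstract}

\section{Introduction}
The local geometry of a deep neural network (DNN) is described by its Fisher information matrix (FIM). This matrix defines the natural gradient \cite{amari}, and its largest eigenvalue limits the step size of ordinary gradient descent. Its spectrum is usually very uneven. This was observed early on for linear models \cite{lks} and later in experiments on the Hessians of DNNs \cite{sagun}.

Karakida, Akaho and Amari \cite{kaa1,kaa2,kaa} explained the unevenness with the mean field theory of random networks \cite{poole,schoenholz}. In a non-centered network of width $M$, the mean eigenvalue has order $1/M$ and the largest has order $M$. In \cite{kaa} they found such \emph{pathological spectra} also for softmax outputs, for the neural tangent kernel (NTK) \cite{jacot}, and for a metric on the input and feature spaces. Their formulas allow any sample size $N$, but the depth $L$ is fixed. In their discussion they single out very deep chaotic networks, where the constants in the formulas grow exponentially, as a regime that their analysis does not cover.

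The formulas cannot survive unchanged in that regime. For large $L$ and $N$, they predict a largest eigenvalue that is smaller than the mean. One may therefore ask at what depth they fail, what replaces them, and whether the pathology outlives them.

Earlier work treats large depth and large samples separately. At infinite width, the NTK of a chaotic network on a fixed data set approaches a multiple of the identity as the depth grows \cite{xps,jggh,aak}. The transfer to finite width in \cite{aak} takes the width large in terms of $N$ and $L$. Fluctuations of individual NTK entries are known for ReLU networks whose depth grows with the width \cite{hn,sk}. At fixed depth, random matrix theory gives limiting spectra for shallow networks \cite{pw,bp} and for centered deep networks with $N$ proportional to $M$ \cite{fw}. Also at fixed depth, the smallest NTK eigenvalue is controlled for $N$ close to the number of parameters \cite{mz,bam}. Our questions require growing depth together with $N\gg M$. We know of no earlier sharp estimate of the largest eigenvalue there.

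We show that the answers are governed by the depth $L_*=\log M/\log\chi$, at which backpropagation amplifies squared gradients by the factor $M$. Our main results are as follows.
\begin{itemize}
\item {\bf All moments of the FIM:} We determine $\Tr F^k$ up to constant factors for each $k$, for linear and softmax outputs, any $N$, and any $L\le M^{1/4}$.
\item {\bf The limit of the mean-field formulas:} For large samples, the formula for the largest eigenvalue extends to depth $(1-\epsilon)L_*$ and fails beyond $(1+\epsilon)L_*$. The formula for the second moment already fails beyond $(1+\epsilon)L_*/2$.
\item {\bf A network without the pathology:} In a tanh network with zero biases and depth $L_*$, the largest eigenvalue of the expected FIM is $M^{o(1)}$ times the mean. Lower bounds show that neither the centering nor the depth can be dispensed with.
\end{itemize}
The same estimates apply to the variants of the FIM.
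\begin{itemize}
\item {\bf NTK:} At each depth we find, up to a factor $M^{o(1)}$, the largest sample size for which the condition number tends to one.
\item {\bf Input and feature spaces:} The spectrum of this metric flattens at $L_*$, even in non-centered networks.
\end{itemize}

\section{Preliminaries}
\subsection{Model}
We use the model of \cite{kaa} with equal widths:
\begin{equation}
h^0=x,\qquad u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l),\qquad f=u^L .
\end{equation}
Layers $0,\dots,L-1$ have $M$ units, and the output has a fixed number $C$ of units. There are $P\sim\alpha M^2$ parameters $\theta$, where $\alpha:=L-1$. The backpropagated signals are $\delta^l_\nu:=\partial f_\nu/\partial u^l$ for $\nu=1,\dots,C$.

{\bf Random parameters and inputs:} Weights are $\mathcal N(0,\sigma_w^2/M)$, biases are $\mathcal N(0,\sigma_b^2)$, and the inputs $x(1),\dots,x(N)$ are standard Gaussian vectors. All are independent. The biases count as parameters even when $\sigma_b=0$.

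{\bf Activation function:} The function $\phi$ is smooth, and it and each of its derivatives are bounded.

{\bf Asymptotics:} We fix $\phi,\sigma_w,\sigma_b,C$ and let $M\to\infty$. Throughout, $N\ge1$ and $2\le L\le M^{1/4}$ may depend on $M$ arbitrarily. We write $X\lesssim Y$ if $X/Y$ is bounded in probability, $X\asymp Y$ if also $Y\lesssim X$, and $X\sim Y$ if $X/Y\to1$ in probability. Constants in $O(\cdot)$ are deterministic and do not depend on $M,N,L$ or the layer. We put $a\wedge b=\min(a,b)$.

\subsection{Metric tensors}
Write $f(n)=f(x(n))$ and let $\nabla_\theta f(n)$ be the $P\times C$ Jacobian. The FIMs for regression and for classification are
\begin{equation}
F=\frac1N\sum_{n}\nabla_\theta f(n)\nabla_\theta f(n)^\top,\qquad
F_{cross}=\frac1N\sum_{n}\nabla_\theta f(n)Q_n\nabla_\theta f(n)^\top .
\end{equation}
Here $Q_n=\operatorname{diag}(g(n))-g(n)g(n)^\top$, and $g(n)$ is the softmax of $f(n)$. Statements on $F_{cross}$ assume $C\ge2$. The NTK $\Theta$ is the $CN\times CN$ matrix with blocks $\nabla_\theta f(n)^\top\nabla_\theta f(m)$. Its non-zero eigenvalues are those of $NF$. With $h=(h^0,\dots,h^{L-1})$, the metric for the input and feature spaces is the $LM\times LM$ matrix
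\begin{equation}
A=\frac1N\sum_n\nabla_hf(n)\nabla_hf(n)^\top .
\end{equation}
Since $N$ may grow arbitrarily fast, our results on $F$, $F_{cross}$ and $A$ include their expected versions, $N=\infty$, by the law of large numbers.

\subsection{Order parameters and the chaotic phase}
Let $(u,u')$ be a centered Gaussian pair with variances $q_1^l$ and covariance $q_2^l$, and let $\E_l$ be its expectation. Starting from $\hat q_1^0=1$ and $\hat q_2^0=0$, the forward order parameters are
\[
q_s^l=\sigma_w^2\hat q_s^{l-1}+\sigma_b^2\quad(s=1,2),\qquad \hat q_1^l=\E_l\phi(u)^2,\qquad \hat q_2^l=\E_l\phi(u)\phi(u').
\]
Define
\[
\chi_0(l)=\sigma_w^2\E_l[\phi'(u)^2+\phi(u)\phi''(u)],\quad
\chi_1(l)=\sigma_w^2\E_l\phi'(u)^2,\quad
\chi_2(l)=\sigma_w^2\E_l\phi'(u)\phi'(u').
\]
Hermite expansion shows that $q_2^l\ge0$ and $0\le\chi_2(l)\le\chi_1(l)$. The backward order parameters and the constants of \cite{kaa} are
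\[
\tilde q_s^l=\prod_{j=l}^{L-1}\chi_s(j),\qquad \kappa_s=\frac1\alpha\sum_{l=1}^L\tilde q_s^l\hat q_s^{l-1}\qquad(s=1,2).
\]

{\bf Chaotic phase:} We assume that $(q_1^l,q_2^l)$ converges, that $\lim q_1^l>0$, and that the limits $\chi_0,\chi,\chi_2$ of $\chi_0(l),\chi_1(l),\chi_2(l)$ satisfy
\begin{equation}\label{chaos}
|\chi_0|<1,\qquad \chi_2<1<\chi .
\end{equation}
The critical depth is $L_*:=\log M/\log\chi$.

{\bf Centering:} We consider two kinds of networks. A network is \emph{non-centered} if $\inf_{l\ge1}\hat q_2^l>0$, which holds whenever $\sigma_b>0$. It is \emph{centered} if $\sigma_b=0$ and all $\hat q_2^l$ vanish, which holds for odd $\phi$ with $\sigma_b=0$.

Tanh networks satisfy \eqref{chaos} when $\sigma_b=0$ and $\sigma_w>1$, and also when $\sigma_b>0$ and $\sigma_w$ is large enough (Appendix E).

The linearized forward recursion is triangular with eigenvalues $\chi_0$ and $\chi_2$, so its convergence is geometric. Fix a number $\rho$ with $\chi_2/\chi<\rho<1/\chi$. Then, uniformly in $l$ and $L$,
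\begin{equation}\label{orders}
\hat q_1^l\asymp1,\qquad\tilde q_1^l\asymp\chi^{L-l},\qquad \tilde q_2^l/\tilde q_1^l=O(\rho^{L-l}),\qquad \alpha\kappa_1\asymp\chi^L .
\end{equation}
Moreover, $\alpha\kappa_2\asymp1$ in non-centered networks and $\kappa_2=0$ in centered ones.

\section{Eigenvalue statistics of FIMs at growing depth}
As in \cite{kaa}, the symbols $m_\lambda$, $s_\lambda$ and $\lambda_{max}$ denote the mean, the mean square and the maximum of the eigenvalues.

\subsection{Moments of all orders}
\begin{theorem}\label{moments}
For every fixed integer $k\ge1$,
\[
\Tr F^k\asymp
\begin{cases}
M^k+\dfrac{(M\chi^L)^k}{(N\wedge M)^{k-1}}&\text{in non-centered networks},\\[3mm]
M+\dfrac{(M\chi^L)^k}{(N\wedge M^2)^{k-1}}&\text{in centered networks}.
\end{cases}
\]
The same holds for $F_{cross}$.
\end{theorem}
The proof is in Appendix B.1. In each line, the first term comes from the last layers and the second from the first layers. The lower bounds follow by counting dimensions. The early layers carry a trace of order $M\chi^L$, which can spread over only about $M^2$ directions. If the activations have a non-zero mean, a fixed fraction of it is confined to $M$ directions. The latter mechanism goes back to \cite{lks}.

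The upper bounds say that the spectrum is as even as these constraints permit. To prove them we need far more than concentration of the kernel entries. In a deep centered network, a normalized off-diagonal entry has size about $1/M$, whereas a cyclic product of $k$ entries must be shown to have mean $O(M^{2-2k})$. In addition, we cannot lose a constant factor per layer, since that would cost a power of $M$ at depth $L_*$. Appendix A proves this cancellation uniformly in depth.

\subsection{The largest eigenvalue}
Define the effective dimension
\begin{equation}
D:=\begin{cases}\chi^L\wedge M&\text{in non-centered networks},\\ M(\chi^L\wedge M)&\text{in centered networks}.\end{cases}
\end{equation}

\begin{theorem}\label{top}
For every $\epsilon>0$,
\[
\frac1{N\wedge D}\lesssim\frac{\lambda_{max}(F)}{\Tr F}\lesssim\frac{M^\epsilon}{N\wedge D}.
\]
If $L\ge L_*$ and $N\ge D$, the number of eigenvalues above $M^{-\epsilon}\lambda_{max}$ is $\gtrsim D$. Both statements also hold for $F_{cross}$.
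\end{theorem}
The proof is in Appendix B.2. Past the critical depth, the top of the spectrum is thus a band of at least order $M$ or $M^2$ eigenvalues. The number of classes no longer plays a role. Since $m_\lambda=\Tr F/P$, we obtain the following.

\begin{corollary}\label{gap}
Let $N\ge M^2$ and $L/L_*\to\beta\in[0,\infty)$. For both $F$ and $F_{cross}$, in probability,
\[
\frac{\log(\lambda_{max}/m_\lambda)}{\log M}\longrightarrow
\begin{cases}2-(\beta\wedge1)&\text{in non-centered networks},\\ 1-(\beta\wedge1)&\text{in centered networks}.\end{cases}
\]
\end{corollary}

{\bf Example: a spectrum that is not pathological.} Take $\phi=\tanh$, $\sigma_b=0$, any fixed $\sigma_w>1$, and $L=\lceil L_*\rceil$. The expected FIM of this network satisfies $\lambda_{max}=M^{o(1)}m_\lambda$. No normalization layer or width-dependent gain is involved. The example is optimal in two respects. At depth $(1-\epsilon)L_*$ the ratio $\lambda_{max}/m_\lambda$ is still $M^{\epsilon+o(1)}$. In a non-centered network, Theorem \ref{top} gives $\lambda_{max}/m_\lambda\gtrsim LM$ for all $L$ and $N$ in our range.

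\subsection{How far the mean-field formulas extend}
For fixed depth, Theorem 3.1 of \cite{kaa}, which builds on \cite{kaa1,kaa2}, gives the asymptotic values
\[
m^{mf}_\lambda=\kappa_1\frac CM,\qquad
s^{mf}_\lambda=\alpha\Big(\frac{N-1}N\kappa_2^2+\frac{\kappa_1^2}N\Big)C,\qquad
\lambda^{mf}_{max}=\alpha\Big(\frac{N-1}N\kappa_2+\frac{\kappa_1}N\Big)M .
\]
The three formulas have different ranges of validity.

\begin{theorem}\label{valid}
In a non-centered network, the eigenvalues of $F$ satisfy the following.
\begin{enumerate}
\item[(i)] $m_\lambda\sim m_\lambda^{mf}$.
\item[(ii)] $s_\lambda/s_\lambda^{mf}\asymp1+(N\wedge\chi^{2L})/M$.
\item[(iii)] If $N\wedge\chi^L\le M^{1-\epsilon}$ for a fixed $\epsilon>0$, then $\lambda_{max}\sim\lambda_{max}^{mf}$. In all cases,
$\lambda_{max}/\lambda_{max}^{mf}\gtrsim(N\wedge\chi^L)/M$.
\end{enumerate}
\end{theorem}
The proof is in Appendix B.3. Suppose that $N\ge M^{1+\epsilon}$. Then the formula for $s_\lambda$ breaks down at depth $L_*/2$, and that for $\lambda_{max}$ at depth $L_*$. Between these depths, the outliers are still at the predicted location but no longer dominate the second moment. The inequality $\lambda_{max}\le\sqrt{Ps_\lambda}$ used in \cite{kaa} can therefore cover only half of the true range.

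\section{Connection to the neural tangent kernel}
Let $\bar\Theta$ be the mean-field NTK. Its $C\times C$ blocks equal $\alpha M\kappa_1I$ on the diagonal and $\alpha M\kappa_2I$ elsewhere, so its operator norm is $\|\bar\Theta\|=N\lambda_{max}^{mf}$.

\begin{theorem}\label{ntk}
Fix $\epsilon>0$. Suppose that the network is non-centered and $N\wedge\chi^L\le M^{1-\epsilon}$, or that it is centered and $N\le M^{-\epsilon}D$. Then
\[
\|\Theta-\bar\Theta\|/\|\bar\Theta\|\to0\quad\text{in probability}.
\]
For either kind of network, the condition number of $\Theta$ tends in probability to $1$ if $N\le M^{-\epsilon}D$, and to infinity if $N/D\to\infty$.
\end{theorem}
The proof is in Appendix C. Section 4.2 of \cite{kaa} asks when the NTK spectrum is insensitive to both width and sample size, and proposes mean subtraction with $N$ proportional to $M$. Theorem \ref{ntk} gives another answer, which covers much larger samples. In a centered network of depth $\lceil L_*\rceil$, the kernel is asymptotically a multiple of the identity for all $N\le M^{2-\epsilon}$.

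The theorem also gives the finite-width limit of the conditioning effect of depth found in \cite{xps,jggh,aak}. Each additional layer multiplies the admissible sample size by $\chi$, until depth $L_*$. A centered network needs width $N^{1/2+o(1)}$ for the effect, and a non-centered one needs width $N^{1+o(1)}$.

\section{Metric for input and feature spaces}
At fixed depth, Theorem 5.1 of \cite{kaa} shows that in a non-centered network $A$ has a mean eigenvalue of order $1/M$ and a largest eigenvalue of order $1$.

\begin{theorem}\label{input}
For either kind of network, every fixed integer $k\ge1$ and every $\epsilon>0$,
\[
\Tr A^k\asymp1+\frac{\chi^{kL}}{(N\wedge M)^{k-1}},\qquad
\frac{LM}{N\wedge M\wedge\chi^L}\lesssim\frac{\lambda_{max}(A)}{m_\lambda(A)}\lesssim\frac{LM^{1+\epsilon}}{N\wedge M\wedge\chi^L}.
\]
\end{theorem}
The proof is in Appendix D. For $N\ge M$ and $L/L_*\to\beta<\infty$, the ratio is $M^{1-(\beta\wedge1)+o(1)}$. This pathology therefore ends at $L_*$ even under the non-centering condition of \cite{kaa}.

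\section{Discussion}
In the chaotic phase, the outlier picture of \cite{kaa} extends to the depth $\log M/\log\chi$ and no further. Beyond it, the top of the spectrum is determined, up to a factor $M^{o(1)}$, by the trace and by the number of directions available to it.

Several questions remain. The moments are sharp up to constants, but the bounds on $\lambda_{max}$ lose a factor $M^\epsilon$. We therefore locate the transition only to within $o(\log M)$ layers. The restriction $L\le M^{1/4}$ comes from our concentration estimates and is probably not optimal. We have not treated the edge of chaos, non-smooth activations, or training. Finally, an even spectrum need not help generalization, which deteriorates with depth in the chaotic phase at infinite width \cite{xps}.

\appendix
\part*{Appendices}

\section{Products of kernels along closed walks}
For the biases and the weights of layer $l$, define the normalized $C\times C$ kernels
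\[
B^l_{\nu\nu'}(x,x')=\frac{\delta^l_\nu(x)\cdot\delta^l_{\nu'}(x')}{\tilde q_1^l},\qquad
K^l(x,x')=\frac{h^{l-1}(x)\cdot h^{l-1}(x')}{M}\,B^l(x,x').
\]
The blocks of $\Theta$ are $\sum_l\tilde q_1^l(MK^l+B^l)$. Our main estimate is the following.

\begin{proposition}\label{walk}
Let $x_1,\dots,x_p$ be independent inputs. Let $i_1,\dots,i_k,i_{k+1}=i_1$ be a fixed sequence that takes every value in $\{1,\dots,p\}$. For any output indices $\nu_t,\nu_t'$, uniformly in $1\le l\le L$,
\[
\E\prod_{t=1}^kK^l_{\nu_t\nu_t'}(x_{i_t},x_{i_{t+1}})=O\big(\eta\,(\rho^{p(L-l)}+M^{1-p})\big).
\]
Here $\eta=M^{1-p}$ in centered networks and $\eta=1$ otherwise. The bound with $\eta=1$ also holds for $B^l$.
\end{proposition}

We expand in $1/M$ one layer at a time, as in \cite{ryh,hanin}. Counting powers of the width by graphs is also an established method \cite{dg,chs}. What we add is a rank inequality for this expansion, together with weights under which it is stable over many layers.

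We will use the following elementary fact three times.
\begin{quote}
{\bf (T)} Consider matrices of a fixed size with uniformly bounded entries. Suppose they are triangular in a common ordering, with diagonal entries of modulus at most $\vartheta<1$. Then in a suitable weighted maximum norm, they all have norm at most $\vartheta':=(1+\vartheta)/2$.
\end{quote}
To see this, give the coordinates geometrically separated weights.

\subsection{Tangent signals}
We first replace backpropagation by a forward process. This avoids any gradient independence assumption.

Fix $l$, inputs $x_1,\dots,x_p$, and $k$ pairs $(i_t,i_t')$ of input indices, called \emph{steps}. In Proposition \ref{walk}, $i_t'=i_{t+1}$. Each step has two \emph{ends}. An end $a$ has a step $t(a)$, an input index $i(a)$ and an output index $\nu(a)$.

For the kernel $K^l$, let $\xi_1,\dots,\xi_k$ be independent standard Gaussian matrices of the shape of $W^l$, and put $\tau_a^l=\xi_{t(a)}h^{l-1}(x_{i(a)})/\sqrt M$. For $B^l$, let them be standard Gaussian vectors, and put $\tau_a^l=\xi_{t(a)}$. For $l\le j<L$, define
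\[
\tau_a^{j+1}=\chi_1(j)^{-1/2}\,W^{j+1}\big(\phi'(u^j(x_{i(a)}))\odot\tau_a^j\big).
\]
By the chain rule, coordinate $\nu$ of $\tau_a^L$ is $\delta_\nu^l(x_{i(a)})\cdot\tau_a^l/\sqrt{\tilde q_1^l}$. Averaging $\prod_a\tau^L_{a,\nu(a)}$ over the $\xi_t$ therefore gives the product of the $k$ kernel entries.

Let $\mathcal F_j$ be generated by the inputs, the parameters of layers up to $j$, and, if $j\ge l$, the $\xi_t$. Given $\mathcal F_{j-1}$, the rows of the matrix with columns $u^j(x_i)$ and $\tau_a^j$ are independent copies of a centered Gaussian vector $(u,\tau)$. Write its covariances as
\[
G^j_{ii'}=\operatorname{Cov}(u_i,u_{i'}),\qquad S^j_{ia}=\operatorname{Cov}(u_i,\tau_a),\qquad T^j_{ab}=\operatorname{Cov}(\tau_a,\tau_b).
\]
For $j<l$ only $G^j$ is present. Let $\bar G^j$ have diagonal entries $q_1^j$ and other entries $q_2^j$, and set $V^j=G^j-\bar G^j$.

At layer $l$ we have $S^l=0$, and $T^l_{ab}=0$ unless $t(a)=t(b)$. In the latter case,
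\begin{equation}\label{init}
T^l_{ab}=(G^l_{i(a)i(b)}-\sigma_b^2)/\sigma_w^2\ \text{ for }K^l,\qquad T^l_{ab}=1\ \text{ for }B^l .
\end{equation}
At layer $L$, Wick's formula gives
\begin{equation}\label{wick}
\E\prod_a\tau^L_{a,\nu(a)}=\sum_\pi\E\prod_{\{a,b\}\in\pi}T^L_{ab},
\end{equation}
where $\pi$ runs over the perfect matchings of the ends that pair equal output indices.

We call the entries of $V,S,T$ \emph{variables}. A variable $e$ at layer $j+1$ is the average, over the $M$ rows of layer $j$, of a function $Y_e$ of the row:
\begin{equation}\label{rows}
\begin{aligned}
V_{ii'}&:\quad \sigma_w^2\phi(u_i)\phi(u_{i'})+\sigma_b^2-\bar G^{j+1}_{ii'},\\
S_{ia}&:\quad \sigma_w^2\chi_1(j)^{-1/2}\phi(u_i)\phi'(u_{i(a)})\tau_a,\\
T_{ab}&:\quad \sigma_w^2\chi_1(j)^{-1}\phi'(u_{i(a)})\phi'(u_{i(b)})\tau_a\tau_b .
\end{aligned}
\end{equation}

Two identities evaluate the expectations over one row. Let $\varphi$ be smooth and bounded with bounded derivatives, and let $U$ be a list of ends. Gaussian integration by parts gives
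\begin{equation}\label{ibp}
\E\Big[\varphi(u)\prod_{a\in U}\tau_a\Big]=\sum_{\pi}\prod_{\{a,b\}\in\pi}T_{ab}\;
\E_G\Big[\prod_{a\text{ unmatched}}\Big(\sum_iS_{ia}\partial_i\Big)\varphi\Big],
\end{equation}
where $\pi$ runs over the partial matchings of $U$. Differentiating along the segment from $\bar G$ to $G$ gives, for any fixed $R$,
\begin{equation}\label{taylor}
\E_G\varphi=\sum_{s<R}\frac1{s!}\,\E_{\bar G}\Big[\Big(\frac12\sum_{i,i'}V_{ii'}\partial_i\partial_{i'}\Big)^s\varphi\Big]+O(|V|^R).
\end{equation}
Here $|\cdot|$ is the largest modulus of an entry. Both identities allow singular covariances.

A variable is \emph{mixed} if its two indices refer to different inputs. Its \emph{rate} $\varrho$ at layer $j$ is given by the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$V$&$S$&$T$\\
\midrule
unmixed&$\chi_0(j)$&$\chi_0(j)/\sqrt{\chi_1(j)}$&$1$\\
mixed&$\chi_2(j)$&$\chi_2(j)/\sqrt{\chi_1(j)}$&$\chi_2(j)/\chi_1(j)$\\
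\bottomrule
\end{tabular}
\end{center}
Put $\psi_j=\sigma_w^2\E_j\phi''(u)\phi(u')$. Equations \eqref{rows}--\eqref{taylor} give
\begin{equation}\label{drift}
\begin{aligned}
\E[V^{j+1}_{ii'}\mid\mathcal F_{j-1}]&=\varrho V_{ii'}+\mathbf 1_{\rm mixed}\,\tfrac12\psi_j(V_{ii}+V_{i'i'})+O(|V|^2),\\
\E[S^{j+1}_{ia}\mid\mathcal F_{j-1}]&=\varrho S_{ia}+\mathbf 1_{\rm mixed}\,\psi_j\chi_1(j)^{-1/2}S_{i(a)a}+O(|V||S|),\\
\E[T^{j+1}_{ab}\mid\mathcal F_{j-1}]&=\varrho T_{ab}+O(|V||T_{ab}|+|S|^2),
\end{aligned}
\end{equation}
where the right sides are evaluated at layer $j$.

Fix $\gamma$ with $\max(|\chi_0|,\chi_2,\rho)<\gamma<1$. By \eqref{chaos}, there are constants $j_0$ and $\vartheta<1$ such that for $j\ge j_0$,
\begin{equation}\label{rates}
|\varrho|\le\vartheta\gamma\ \text{ for all $V$ and $S$ variables},\qquad 0\le\varrho\le\vartheta\rho\ \text{ for mixed $T$ variables}.
\end{equation}

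\subsection{Concentration}
Define $\bar T^l$ by replacing $G^l$ with $\bar G^l$ in $T^l$, and put $\bar T^{j+1}_{ab}=\varrho\bar T^j_{ab}$.

\begin{lemma}\label{conc}
For every fixed $s\ge1$, uniformly in $j$, the entries of $V^j$ and $S^j$ have $L^s$ norm $O(M^{-1/3})$. Those of $T^j-\bar T^j$ have $L^s$ norm $O(M^{-1/12})$.
\end{lemma}
\begin{proof}
As long as the covariances at layer $j$ are bounded by a fixed constant, the functions \eqref{rows} are uniformly sub-exponential. Bernstein's inequality then puts each variable at layer $j+1$ within $M^{-1/3}$ of its conditional mean, except with probability $2e^{-cM^{1/3}}$. The same holds for $V^1$, whose mean is zero.

Suppose that no such exception occurs, and argue by induction on $j$. The linear part of \eqref{drift} for $(V,S)$ is triangular. By \eqref{rates} and (T), it is a contraction for $j\ge j_0$. The first $j_0$ layers cost a constant factor, and the quadratic terms are $O(M^{-2/3})$. Hence $|V^j|+|S^j|=O(M^{-1/3})$. The rates of $T$ lie in $[0,1]$, so each layer adds $O(M^{-1/3})$ to $|T^j-\bar T^j|$. The total is $O(LM^{-1/3})=O(M^{-1/12})$. In particular the covariances stay bounded, which closes the induction.

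It remains to treat the exceptional event, which has probability $O(Le^{-cM^{1/3}})$. All $G^j$ have bounded moments. By \eqref{rows}, $\|T^{j+1}_{aa}\|_{L^{2s}}=O(\|T^j_{aa}\|_{L^{2s}})$. By Cauchy--Schwarz, every variable thus has $L^{2s}$ norm $e^{O(L)}$. Since $L\le M^{1/4}$, the exceptional event contributes less than any power of $1/M$.
\end{proof}

For equal inputs, put $\bar B^l=I$ and $\bar K^l=\hat q_1^{l-1}I$. For independent inputs, put $\bar B^l=(\tilde q_2^l/\tilde q_1^l)I$ and $\bar K^l=\hat q_2^{l-1}\bar B^l$.

\begin{lemma}\label{entry}
For equal or independent inputs and every fixed $s$, the entries of $K^l-\bar K^l$ and $B^l-\bar B^l$ have $L^s$ norm $O(M^{-1/12})$.
\end{lemma}
\begin{proof}
Let $s$ be even, and take $s$ copies of the same step. For distinct ends $a,b$, the entry $\bar T^L_{ab}$ vanishes unless they belong to the same step. If they do, $\bar T^L_{ab}I$ equals $\bar K^l$, or $\bar B^l$ respectively. By Wick's formula, the $s$-th moment in question is therefore the right side of \eqref{wick} with $T^L-\bar T^L$ in place of $T^L$. Apply H\"older's inequality and Lemma \ref{conc}.
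\end{proof}

\subsection{Expansion over one layer}
Fix a large integer $R$. Consider monomials $\Gamma$ in the variables in which each end occurs exactly once and there are fewer than $R$ factors of type $V$. There are finitely many of them. Write $\Gamma^j$ for the value at layer $j$ and $|\Gamma|$ for the number of factors. We also allow $k=0$, in which case only $V$ variables occur.

Insert the row averages \eqref{rows} into $\Gamma^{j+1}$, and group the factors that use the same row. This gives
\begin{equation}\label{partition}
\E[\Gamma^{j+1}\mid\mathcal F_{j-1}]=\sum_{\mathcal P}\frac{M(M-1)\cdots(M-|\mathcal P|+1)}{M^{|\Gamma|}}\prod_{H\in\mathcal P}\E\Big[\prod_{e\in H}Y_e\,\Big|\,\mathcal F_{j-1}\Big],
\end{equation}
where $\mathcal P$ runs over the partitions of the factors. The \emph{cost} of $\mathcal P$ is
\[
r=|\Gamma|-|\mathcal P|=\sum_{H\in\mathcal P}(|H|-1).
\]
By \eqref{ibp} and \eqref{taylor}, each group $H$ expands into monomials $H'$ that contain exactly the same ends as $H$. Multiply out, and discard the terms with at least $R$ factors of type $V$. The discarded terms and the Taylor remainders are bounded by $|V|^R$ times a polynomial in $|V|,|S|,|T|$. Lemma \ref{conc} therefore yields
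\begin{equation}\label{rec}
\E\Gamma^{j+1}=\sum_{\text{terms }\Gamma\to\Gamma'}O(M^{-r})\,\E(\Gamma')^j+O(M^{-R/3}),\qquad \Gamma'=\prod_{H\in\mathcal P}H'.
\end{equation}
The coefficients are deterministic and the number of terms is bounded.

In a term of cost zero, every factor is replaced separately by a term of its conditional mean \eqref{drift}. The \emph{diagonal term} replaces each factor by itself. Its coefficient is the product of the rates times a number in $[0,1]$. In every other term of cost zero, $\Gamma'$ has more factors than $\Gamma$, or equally many factors and fewer mixed ones. Thus \emph{the cost-zero part of \eqref{rec} is triangular}, in an ordering that does not depend on $j$.

To control the other terms, we will regard variables as edges of a multigraph with a distinguished vertex $*$, the root. The rank $\rk$ of a set of edges is the size of a spanning forest.

\begin{lemma}\label{graph}
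Let $H\ne\emptyset$ and $H'$ be multisets of edges with no loops except at the root. Suppose that every non-root vertex met by $H'$ is met by $H$, and that every non-root vertex of degree one in $H$ is met by $H'$. Then some edge of $H$ lies on a cycle of the disjoint union $H\sqcup H'$. Loops and pairs of parallel edges count as cycles.
\end{lemma}
\begin{proof}
Replace $H'$ by a spanning forest, which meets the same non-root vertices. Every non-root vertex met by the union now has degree at least two. A forest with an edge has two leaves, so the union contains a cycle. This cycle cannot lie in the forest $H'$.
\end{proof}

Suppose that all pairs $(H,H')$ of a term satisfy these hypotheses. We may then delete one edge from each $H$ without changing the connected components of $\Gamma\sqcup\Gamma'$. This leaves $r$ edges of $\Gamma$. Hence, for any further edge set $\mathcal Z$,
\begin{equation}\label{rank}
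\rk(\Gamma\sqcup\mathcal Z)\le\rk(\Gamma'\sqcup\mathcal Z)+r .
\end{equation}

\subsection{Forward signals in centered networks}
In this subsection $k=0$, and the vertices are $1,\dots,p,*$. We regard $V_{ii'}$ as the edge $\{i,i'\}$ if $i\ne i'$, and $V_{ii}$ as the edge $\{i,*\}$.

\begin{lemma}\label{forward}
In a centered network, every fixed monomial $\Gamma$ in the $V$ variables satisfies $\E\Gamma^j=O(M^{-\rk\Gamma})$, uniformly in $j$.
\end{lemma}
\begin{proof}
Take $R>\max(|\Gamma|,3p)$. We first check the hypotheses of Lemma \ref{graph}. By \eqref{taylor}, $H'$ involves only inputs that occur in $H$. Suppose that input $i$ occurs in exactly one factor of $H$. Then $\prod_{e\in H}Y_e$ is the product of a function that does not depend on $u_i$ and of either $\phi(u_i)$ or $\sigma_w^2\phi(u_i)^2-q_1^{j+1}$. Under the diagonal covariance $\bar G^j$, the coordinates are independent and both of these functions of $u_i$ have mean zero. So every $H'$ that avoids $i$ has coefficient zero. This proves \eqref{rank} for all non-zero terms.

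At $j=1$, each $V^1_{ii'}$ is an average over the input coordinates, and the partition formula \eqref{partition} applies to these. A group with a non-root vertex of degree one has mean zero. Lemma \ref{graph} with $H'=\emptyset$ shows that every remaining partition has cost at least $\rk\Gamma$. The claim follows for $j=1$.

Now write \eqref{rec} for the numbers $M^{\rk\Gamma}\E\Gamma^j$ with $\Gamma$ non-empty. The coefficients become $O(M^{\rk\Gamma-\rk\Gamma'-r})$, and they are bounded by \eqref{rank}. They are $O(1/M)$ unless $\rk\Gamma'<\rk\Gamma$, or the ranks agree and $r=0$. Order the monomials first by rank and then by the cost-zero ordering. The recursion is then triangular up to $O(1/M)$, with diagonal entries of modulus at most $\vartheta$ for $j\ge j_0$. The empty monomial and the remainder supply a bounded forcing term. By (T), the solution stays bounded.
\end{proof}

\subsection{Derivation of Proposition \ref{walk}}
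{\bf The graph.} We now use a different graph, whose vertices are the $2k$ ends and the root. We regard $T_{ab}$ as the edge $\{a,b\}$, $S_{ia}$ as the edge $\{a,*\}$, and each $V$ variable as a loop at the root. Since $H$ and $H'$ contain the same ends, Lemma \ref{graph} applies to every term.

Let $\mathcal Z$ be the matching that joins the two ends of each step. Every end has degree two in $\Gamma\sqcup\mathcal Z$. The components that avoid the root are therefore cycles that alternate between steps and $T$ factors. Let $\ell(\Gamma)$ be their number, and put
\[
w(\Gamma):=k-\ell(\Gamma)=\rk(\Gamma\sqcup\mathcal Z)-k\ge0 .
\]
By \eqref{rank}, every term of cost $r$ satisfies
\begin{equation}\label{wstep}
w(\Gamma')\ge w(\Gamma)-r .
\end{equation}

Let $\mu(\Gamma)$ be the number of mixed $T$ factors. Call $\Gamma$ \emph{neutral} if all of its factors are unmixed $T$ variables. We claim that
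\begin{equation}\label{comb}
\Gamma\text{ neutral}\ \Longrightarrow\ w\ge p-1,\qquad\qquad w\le p-2\ \Longrightarrow\ \mu\ge p-w .
\end{equation}

The steps of the closed walk form a connected multigraph on $\{1,\dots,p\}$ with $k$ edges and even degrees. Its cycle space over $\mathbb F_2$, which consists of the edge sets with even degrees, has dimension $k-p+1$. Call an alternating cycle \emph{pure} if it has no mixed factor, and let $\ell_0$ be the number of pure cycles. Then $\ell\le\ell_0+\mu$. The steps of a pure cycle form a non-zero element of the cycle space. Different pure cycles give disjoint, and hence independent, elements.

If the pure cycles use all the steps, then $\ell=\ell_0\le k-p+1$, so $w\ge p-1$. This case includes all neutral $\Gamma$. Otherwise the unused steps form one more independent element of the cycle space. Then $\ell_0\le k-p$, so $w+\mu\ge p$. This proves \eqref{comb}.

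{\bf The weights.} Write $n=j-l$, and put
\[
v=w\wedge(p-1),\qquad s_n=\max(\gamma^n,1/M),\qquad
\omega_n(\Gamma)=\max\big\{M^{-v}\rho^{n(p-v)},\ M^{1-p}s_n\big\}.
\]
Inequality \eqref{wstep} also holds for $v$. The weights have three properties.
\begin{enumerate}
\item[(a)] \emph{The weight $\omega_n$ is non-increasing in $v$, and it equals $M^{1-p}s_n$ when $v=p-1$.} If $M\rho^n\ge1$, the first entry of the maximum is non-increasing in $v$. Otherwise that entry is at most $M^{-p}$, and the second entry dominates. The value at $v=p-1$ follows from $\rho^n\le s_n$. In particular, $\omega_n(\Gamma')\le\omega_n(\Gamma)$ for terms of cost zero.
\item[(b)] \emph{A term of cost $r\ge1$ satisfies $M^{-r}\omega_n(\Gamma')\le s_n\omega_n(\Gamma)$.} Write $v'=v(\Gamma')$. If $v'\ge v$, use (a) and $1/M\le s_n$. If $1\le v-v'\le r$, then
$M^{-r-v'}\rho^{n(p-v')}\le\rho^nM^{-v}\rho^{n(p-v)}$, and the second entry is again handled by $1/M\le s_n$.
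\item[(c)] \emph{We have $\omega_{n+1}\ge\rho^{p-v}\omega_n$, and $\omega_{n+1}\ge\gamma\omega_n$ when $v=p-1$.} This follows from $s_{n+1}\ge\gamma s_n$ and $\rho<\gamma$.
\end{enumerate}

Let $\Gamma$ be non-neutral and $j\ge j_0$. By \eqref{rates}, its diagonal coefficient has modulus at most $\vartheta\gamma$. If $v\le p-2$, then \eqref{comb} improves this to $\vartheta\rho^{p-v}$. By (c), the modulus is at most $\vartheta\omega_{n+1}(\Gamma)/\omega_n(\Gamma)$ in both cases.

{\bf The recursion.} Take $R=6p+3$. Consider the vector with coordinates $\E\Gamma^{l+n}/(\eta\,\omega_n(\Gamma))$, indexed by the non-neutral $\Gamma$. By (a), (c) and the preceding paragraph, the cost-zero part of \eqref{rec} acts on this vector by matrices that satisfy (T) for $j\ge j_0$. Let $y_n$ be the norm of the vector provided by (T). Also put
\[
z_n=\eta^{-1}M^{p-1}\max_{\Gamma\text{ neutral}}|\E\Gamma^{l+n}| .
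\]
We claim that for $l+n\ge j_0$ and some constant $c\ge1$,
\begin{equation}\label{two}
y_{n+1}\le\vartheta'y_n+cz_n+cs_n(y_n+1),\qquad z_{n+1}\le z_n+cs_n(y_n+z_n+1).
\end{equation}
Since $\eta\,\omega_{n+1}\ge M^{-2p}$, the remainder in \eqref{rec} contributes $O(1/M)=O(s_n)$ to each inequality. The other terms $\Gamma\to\Gamma'$ fall into four cases.
\begin{itemize}
\item Neither is neutral. The terms of cost zero give $\vartheta'y_n$. The others give $O(s_ny_n)$, by (b) and (c).
\item Only $\Gamma'$ is neutral. At cost zero, a $V$ factor is replaced by a monomial containing a $V$, an $S$ factor by one containing an $S$, and a mixed $T$ factor by one containing that factor or an $S$. So the cost is at least one. Since $\omega_{n+1}\ge M^{-p}$, these terms give $O(z_n)$.
\item Only $\Gamma$ is neutral. By \eqref{comb}, $\omega_n(\Gamma)=M^{1-p}s_n$. By (a) and (b), these terms give $O(s_ny_n)$.
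\item Both are neutral. The only such term of cost zero is the diagonal one, whose coefficient lies in $[0,1]$. The others give $O(z_n/M)$.
\end{itemize}
This proves \eqref{two}.

Put $\zeta_n=\max\{1,\,y_n,\,cz_n/(1-\vartheta')\}$. Then \eqref{two} gives $\zeta_{n+1}\le(1+O(s_n))\zeta_n$. For the boundedly many layers below $j_0$, the same four cases give $\zeta_{n+1}=O(\zeta_n)$. Since $\sum_{n\le L}s_n=O(1)$, we conclude that $\zeta_n=O(\zeta_0)$.

{\bf The first and last layers.} At layer $l$, a monomial vanishes unless its factors that contain ends are exactly the $T$ variables of the pairs in $\mathcal Z$. Such a monomial has $w=0$ and $\omega_0=1$. By \eqref{comb}, it can be neutral only if $p=1$. Its expectation is $O(1)$ by Lemma \ref{conc}.

For $K^l$ in a centered network we need more. By \eqref{init}, such a monomial is a polynomial in $V^l$, each term of which contains $V^l_{i_ti_{t+1}}$ for all steps with $i_t\ne i_{t+1}$. These edges connect the $p$ inputs. Lemma \ref{forward} therefore bounds its expectation by $O(M^{1-p})=O(\eta)$.

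Thus $\zeta_0=O(1)$ in all cases. By (a), every monomial at layer $L$ has expectation $O(\eta(\rho^{p(L-l)}+M^{1-p}))$. Equation \eqref{wick} completes the proof. \qed

\section{Eigenvalue statistics of $F$ and $F_{cross}$}
\subsection{Derivation of Theorem \ref{moments}}
{\bf Upper bounds.} Since $0\preceq Q_n\preceq I$, we have $F_{cross}\preceq F$, and it suffices to treat $F$. Let $F_W^l$ and $F_b^l$ be its diagonal blocks for $W^l$ and $b^l$, and let $\|\cdot\|_k$ be the Schatten norm. The dual Gram matrices of these blocks add up to $\Theta/N$. Hence
\begin{equation}\label{triangle}
\|F\|_k\le\sum_l\big(\|F_W^l\|_k+\|F_b^l\|_k\big).
\end{equation}
With $n_{k+1}=n_1$, we have
\[
\Tr(F_W^l)^k=\Big(\frac{M\tilde q_1^l}N\Big)^k\sum_{n_1,\dots,n_k}\Tr\prod_{t=1}^kK^l(x(n_t),x(n_{t+1})).
\]
There are $O(N^p)$ index sequences with $p$ distinct values. By Proposition \ref{walk},
\[
\E\Tr(F_W^l)^k=O\Big((M\chi^{L-l})^k\sum_{p=1}^kN^{p-k}\,\eta\,(\rho^{p(L-l)}+M^{1-p})\Big),
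\]
where $\eta$ is $1$ or $M^{1-p}$. The sum consists of two geometric progressions in $p$. Up to a constant, it is bounded by its terms with $p=1$ and $p=k$. Taking $k$-th roots gives
\[
\E\|F_W^l\|_k=
\begin{cases}
O\big(M(\chi\rho)^{L-l}+M\chi^{L-l}(N\wedge M)^{1/k-1}\big)&\text{(non-centered)},\\
O\big(M^{1/k}(\chi\rho)^{L-l}+M\chi^{L-l}(N\wedge M^2)^{1/k-1}\big)&\text{(centered)}.
\end{cases}
\]
Since $\chi\rho<1<\chi$, the sums over $l$ are geometric and have the required order. The same computation with $B^l$ gives
\begin{equation}\label{bias}
\sum_l\E\|F_b^l\|_k=O\big(1+\chi^L(N\wedge M)^{1/k-1}\big),
\end{equation}
which is no larger than either bound for the weights. Now apply \eqref{triangle} and Markov's inequality.

{\bf Lower bounds.} We treat both matrices at once, taking $Q_n=I$ for $F$. For the softmax,
\[
\Tr Q_n\ge g_1(n)g_2(n)\ge C^{-2}\exp(-4\max_\nu|f_\nu(n)|),
\]
and $\E|f_\nu(n)|=O(1)$. Jensen's and Markov's inequalities give $N^{-1}\sum_n\Tr Q_n\gtrsim1$.

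For a subspace $\mathcal U$ of the parameter space, let $\Pi_n$ be the $C\times C$ Gram matrix of the projections of the $\nabla_\theta f_\nu(n)$ onto $\mathcal U$. The compression $X$ of the FIM to $\mathcal U$ has trace $N^{-1}\sum_n\Tr(Q_n\Pi_n)$ and rank at most $CN\wedge\dim\mathcal U$. We use two kinds of subspaces.
\begin{enumerate}
\item[(I)] All weights of layer $l$. Here $\Pi_n=M\tilde q_1^lK^l(x(n),x(n))$.
\item[(II)] In a non-centered network and for $l\ge2$, the perturbations of $W^l$ whose rows are multiples of $h^{l-1}(x_0)^\top$, where $x_0$ is a fresh input. Since $\|h^{l-1}(x_0)\|^2\le M\|\phi\|_\infty^2$,
\[
\Pi_n\succeq\frac{M\tilde q_1^l}{\|\phi\|_\infty^2}\Big(\frac{h^{l-1}(x_0)\cdot h^{l-1}(x(n))}M\Big)^2B^l(x(n),x(n)).
\]
\end{enumerate}
By Lemmas \ref{conc} and \ref{entry}, in both cases $\Pi_n\succeq M\tilde q_1^l(c_0I+Z_n)$, with a constant $c_0>0$ and $\max_n\E\|Z_n\|\to0$. Therefore $\Tr X\gtrsim M\chi^{L-l}$. By eigenvalue interlacing and H\"older's inequality, the trace of the $k$-th power of the FIM is at least
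\[
\Tr X^k\gtrsim\frac{(M\chi^{L-l})^k}{(N\wedge\dim\mathcal U)^{k-1}}.
\]
In a non-centered network, use (II) with $l=L$ and $l=2$. The dimensions are at most $C$ and $M$. In a centered network, use (I) with $l=L$ and $l=1$. The dimensions are $CM$ and $M^2$. These four choices give the four terms of the theorem. \qed

\subsection{Derivation of Theorem \ref{top}}
Theorem \ref{moments} gives $\Tr F\asymp M\chi^L$ and
\[
\lambda_{max}\le\|F\|_k\lesssim M^{2/k}\,\frac{M\chi^L}{N\wedge D}.
\]
Taking $k$ large proves the upper bound. For the lower bound, apply $\lambda_{max}\ge\Tr X/\operatorname{rank}X$ to the four compressions above.

Now let $L\ge L_*$ and $N\ge D$. Take the compression $X$ with $l=2$ in the non-centered case and $l=1$ in the centered case. Its dimension is at most $D$, and $\Tr X\gtrsim M\chi^L$. Theorem \ref{moments} gives $\Tr X^2\lesssim(M\chi^L)^2/D$. The eigenvalues of $X$ above $\Tr X/(2D)$ carry at least half of its trace. By Cauchy--Schwarz, their number is at least $(\Tr X)^2/(4\Tr X^2)\gtrsim D$. Interlacing transfers this count to $F$. By the upper bound with $\epsilon/2$, the threshold $\Tr X/(2D)$ exceeds $M^{-\epsilon}\lambda_{max}$ with probability tending to one. The argument for $F_{cross}$ is identical. \qed

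\subsection{Derivation of Theorem \ref{valid}}
Lemma \ref{entry} and \eqref{orders} give $\Tr F\sim C\alpha\kappa_1M$, which is (i). Also by \eqref{orders},
\[
Ps_\lambda^{mf}\asymp\frac{M^2\chi^{2L}}{N\wedge\chi^{2L}},\qquad \lambda_{max}^{mf}\asymp\frac{M\chi^L}{N\wedge\chi^L}.
\]
Theorem \ref{moments} gives $Ps_\lambda\asymp M^2\chi^{2L}/(N\wedge M\wedge\chi^{2L})$, which proves (ii). The lower bound in (iii) follows from Theorem \ref{top}. The asymptotic equality follows from Theorem \ref{ntk}, which we prove next. \qed

\section{Derivation of Theorem \ref{ntk}}
Put $N_*=N\wedge\chi^L$ in the non-centered case and $N_*=N$ in the centered case. Let $\Lambda=N/N_*\ge1$. Then $N_*\le M^2$ and $\|\bar\Theta\|\asymp M\chi^L\Lambda$. Below, $k$ is a sufficiently large even constant.

By \eqref{bias}, the norm of the bias part of $\Theta$, divided by $\|\bar\Theta\|$, is
\[
\lesssim M^{1/k-1}N_*/(N\wedge M\wedge\chi^L).
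\]
This tends to zero under either hypothesis. Let $\Delta^l$ be the $CN\times CN$ matrix with blocks $(K^l-\bar K^l)(x(n),x(m))$. It remains to prove that
\begin{equation}\label{goal}
\sum_l\chi^{-l}\,\E\|\Delta^l\|=o(\Lambda).
\end{equation}

{\bf Late layers.} Lemma \ref{entry} and the Frobenius norm give $\E\|\Delta^l\|=O(NM^{-1/12})$. In the non-centered case, the layers with $\chi^{L-l}\le M^{1/24}$ thus contribute $O(N\chi^{-L}M^{-1/24})=o(\Lambda)$ to \eqref{goal}. Let $\mathcal L$ be the set of the other layers. In the centered case, let $\mathcal L$ contain all layers.

{\bf The other layers.} Put $d_l=\rho^{L-l}+1/M$ in the non-centered case and $d_l=(\rho^{L-l}+1/M)/M$ in the centered case. We claim that for some constant $\epsilon'>0$,
\begin{equation}\label{small}
\sum_{l\in\mathcal L}\chi^{-l}Nd_l=O(\Lambda M^{-\epsilon'}).
\end{equation}
Note that $\chi^{-l}\rho^{L-l}=\chi^{-L}(\chi\rho)^{L-l}$. In the centered case, the sum is therefore $O(N/D)$. In the non-centered case, $\sum_{l\in\mathcal L}(\chi\rho)^{L-l}$ is bounded by a negative power of $M$, while $N\chi^{-L}\le\Lambda$ and $N/M\le\Lambda M^{-\epsilon}$. This proves \eqref{small}.

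Fix $l\in\mathcal L$. By Lemma \ref{entry}, the block-diagonal part of $\Delta^l$ has expected norm
\[
O(N^{1/k}M^{-1/12})=O(\Lambda M^{2/k-1/12}).
\]
The matrix formed by the off-diagonal blocks of $\bar K^l$ has norm $O(Nd_l)$. Both parts contribute $o(\Lambda)$ to \eqref{goal}.

Let $\Omega$ be the matrix formed by the off-diagonal blocks of $K^l$. By Lemma \ref{entry} and the choice of $\mathcal L$, its entries have $L^k$ norm $O(M^{-1/24})$. We bound each closed walk both by Proposition \ref{walk} and by H\"older's inequality. This gives
\[
\E\Tr\Omega^k=O\Big(\sum_{p=1}^kN^p\min\{d_l^{\,p-1},M^{-k/24}\}\Big).
\]
Put $y=Nd_l$, and recall that $d_l\ge M^{-2}$. A term with $p\ge k/100$ is at most $M^2y^p\le M^2(y^{1/100}+y)^k$. A term with $p<k/100$ is at most $y^pM^{2p-k/24}\le(1+y)^kM^{-k/50}$. Hence
\[
\E\|\Omega\|=O\big(M^{2/k}(y^{1/100}+y)+M^{-1/50}\big).
\]
Sum over $l\in\mathcal L$ with the summable weights $\chi^{-l}$. By Jensen's inequality and \eqref{small}, the result is $O(\Lambda M^{2/k-\epsilon'/100}+M^{-1/50})$. For large $k$ this proves \eqref{goal}.

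{\bf The condition number.} If $N\le M^{-\epsilon}D$, the first part of the theorem applies and $N\kappa_2/\kappa_1\to0$. Thus $\Theta/(\alpha M\kappa_1)-I$ tends to zero in norm. On the other hand, the smallest eigenvalue of $\Theta$ is at most the mean one. The condition number is therefore at least $CN\lambda_{max}(F)/\Tr F$, which is $\gtrsim N/D$ by Theorem \ref{top}. \qed

\section{Derivation of Theorem \ref{input}}
The diagonal block of $A$ for $h^{l-1}$ is $(W^l)^\top F_b^lW^l$. By the standard bound on Gaussian matrices, $\max_l\|W^l\|\le3\sigma_w$ with probability tending to one. As in \eqref{triangle}, estimate \eqref{bias} gives
\[
\|A\|_k\lesssim1+\chi^L(N\wedge M)^{1/k-1}.
\]
The block for $h^{L-1}$ is $(W^L)^\top W^L$, whose norm is $\asymp1$. The block for $h^1$ has rank at most $CN\wedge M$. Since $\delta^1_\nu=\phi'(u^1)\odot\nabla_{h^1}f_\nu$, its trace is at least $\Tr F_b^1/\|\phi'\|_\infty^2$, which is $\asymp\chi^L$ by Lemma \ref{entry}. These two blocks give the lower bounds on $\Tr A^k$ and on $\lambda_{max}(A)$. Finally, use $m_\lambda(A)\asymp\chi^L/(LM)$, and $\lambda_{max}(A)\le\|A\|_k$ with $k$ large. \qed

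\section{The chaotic phase of tanh networks}
The phase diagram is due to \cite{poole,schoenholz}. We verify our assumptions for completeness. Let $\phi=\tanh$ and $\sigma_w>1$, and let $z$ be standard Gaussian. The variance map is $\mathcal V(q)=\sigma_w^2\E\phi(\sqrt qz)^2+\sigma_b^2$. Since $0<u\phi'(u)/\phi(u)<1$ for $u\ne0$, we have $0<q\mathcal V'(q)<\mathcal V(q)$. So $\mathcal V$ increases, and $\mathcal V(q)/q$ decreases from a value above one to zero. Hence $q_1^l$ converges to the unique positive fixed point $q^*$, and $\chi_0=\mathcal V'(q^*)\in(0,1)$.

The correlations $c_l=q_2^l/q_1^l\in[0,1)$ satisfy $c_{l+1}=\Psi_l(c_l)$. By Hermite expansion, $\Psi_l$ is a power series with non-negative coefficients, and $\Psi_l(1)=1$. These maps converge in $C^1[0,1]$ to a strictly convex map $\Psi$ with $\Psi'(1)=\chi$. If $\sigma_b=0$, then $c_l=0$ and $\Psi(0)=0$. Strict convexity gives $\chi_2=\Psi'(0)<1<\chi$.

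Let $\sigma_b>0$. We have $q^*\le\sigma_w^2+\sigma_b^2$ and $\E\phi'(\sqrt qz)^2\ge c/\sqrt{1+q}$ for an absolute constant $c>0$. So $\chi>1$ for large $\sigma_w$. Then $\Psi$ has a unique fixed point $c^*<1$, and $\Psi'(c^*)<1$. The point $1$ is uniformly repelling for $\Psi_l$ when $l$ is large, so $\limsup c_l<1$. By monotonicity, $\limsup c_l\le\Psi(\limsup c_l)$ and $\liminf c_l\ge\Psi(\liminf c_l)$. Thus $c_l\to c^*$ and $\chi_2=\Psi'(c^*)<1$.

\end{document}
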